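# An Empty Attention Sink Is Worth One Head per Dimension: Exact Bounds for Softmax Attention of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax head can switch itself off by attending to a token that carries no information. Existing proofs that such *attention sinks* are necessary supply this empty token for free. What does it cost to do without one? We answer this for the trigger-conditional averaging task of Ran-Milo (2026), which one head solves when the first token is empty. If that token carries irrelevant content of any positive magnitude $\sigma$, exactly $m$ heads are needed, where $m\ge3$ is the content dimension.

More generally, consider residual networks without normalization layers, of any depth and width, with $K\ge3$ heads and $U$ MLP neurons in total. If the trigger can first appear at position $J$, the optimal worst-case error is exactly
$$\tfrac{\sigma}{2}\sqrt{\big(m-K(J-1)-U\big)_+}\,.$$
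The obstruction persists under mean-squared error. For arbitrary attention weights summing to one, we determine the required number of heads to within two. It is $2m/(J(J-1))+O(\log J)$, and rotary attention attains it. One ReLU head solves the task for every $\sigma$.

## 1 Introduction

Many Transformer heads direct most of their attention to the first token (Xiao et al., 2024; Gu et al., 2025). These attention sinks let a head remain dormant until a trigger activates it (Guo et al., 2024; Barbero et al., 2025). Ran-Milo (2026) proved that they can be unavoidable. In his task, a model must average its context at a trigger and output zero elsewhere. Any accurate stack of single-head softmax layers without residual connections must then concentrate attention on the beginning-of-sequence (BOS) token somewhere.

This circuit works because BOS is *empty*: its content coordinates are zero. The necessity theorem says that a restricted model must use the empty token. It does not say whether a richer model needs the token at all. Heads can cancel one another or the residual stream, and early layers might erase a token for later layers to use.

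How hard is it, then, for attention to replace the empty token? We keep the target and indicator coordinates of the original task, and give BOS content that the target ignores. The number of heads required jumps from one to the content dimension, and neither depth nor width reduces it.

The reason is a symmetry. Add the same vector $v$ to every token. Because attention weights sum to one, $v$ passes through the network by a fixed linear map, which is the same at triggers and non-triggers. Any other response must come from changes in the attention weights or neuron activations, and these see few directions of $v$. The task, however, requires passing all of $v$ at the trigger and none of it elsewhere.

Our contributions are the following.

1. We find the exact optimal error of deep, multi-head, residual softmax networks with MLPs (Theorem 1).
2. We prove a corresponding lower bound for mean-squared error on Gaussian inputs (Theorem 2).
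3. We determine, to within two heads, the best that any normalized attention mechanism can do, and show that rotary attention achieves it (Theorem 3).
4. We show that with neither BOS nor absolute positions, $m$ heads are needed however late the trigger occurs, and $m+4$ suffice (Theorem 4).

## 2 Real Models Have to Empty Their Sinks

Sinks often form on tokens that do have content. Language models attend to initial tokens largely regardless of their identity, and give them unusually small value vectors (Xiao et al., 2024; Gu et al., 2025). Vision Transformers repurpose background patches, which then retain little local information (Darcet et al., 2024). In language models, sink tokens also carry massive activations (Sun et al., 2024), which normalization layers turn into nearly constant vectors (Sun et al., 2026).

These observations suggest that models spend computation on obtaining an empty token. Our results measure what attention heads and neurons would have to spend without help from a normalization layer.

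## 3 Theory and Results

### 3.1 Notation and Setup

Fix $m\ge3$, $n=m+3$, and $2\le J\le L$. Write $[k]=\{1,\dots,k\}$ and $a_+=\max(a,0)$. Vector norms are Euclidean. We identify $\mathbb R^m$ with the last $m$ coordinates of $\mathbb R^n$. For a sequence $x=(x_1,\dots,x_L)$ and $v\in\mathbb R^m$, the sequence $x+v$ has tokens $x_i+v$.

### 3.2 Task Definition

**Inputs.** Fix $\sigma\in[0,1]$. An input has one trigger position $j\in\{J,\dots,L\}$ and tokens
$$x_1=e_1+c_1,\qquad x_j=e_2+c_j,\qquad x_i=e_3+c_i\quad(i\ne1,j).$$
The contents range over $c_1\in[-\sigma,\sigma]^m$ and $c_i\in[-1,1]^m$ for $i\ge2$. Let $t_i=\mathbf 1\{i=j\}$. Both $t_i$ and the constant $1$ are linear functions of $x_i$.

**Target output.** The target is $y_j=\frac1{j-1}\sum_{k=2}^jx_k$, and $y_i=0$ for $i\ne j$.

**Loss function.** We use $\mathcal L(f)=\sup_x\max_i\|f_i(x)-y_i\|$. A class of models *solves* the task if the infimum of $\mathcal L$ over the class is zero.

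### 3.3 Task Motivation and Justification

The case $\sigma=0$, $J=2$ is Ran-Milo's task, with the content range used in his experiments. One softmax head solves it: use scores $\Lambda(1-2t_i)\mathbf 1\{k=1\}$ from position $i$ to position $k$, let the value map delete coordinate 1, and send $\Lambda\to\infty$.

Taking $\sigma>0$ adds nothing to compute, since the target does not involve $c_1$. The single ReLU head of Ran-Milo (2026, Theorem 3) still has zero loss, because its scores use only indicators and its weight on BOS is zero. The parameter $J$ lets us ask whether a long context can substitute for an empty token.

### 3.4 Model Architecture

A model embeds tokens as $z_i=Ex_i+p_i$, in any width and with arbitrary positional vectors $p_i$. It applies any sequence of attention and MLP layers,
$$z_i\leftarrow z_i+\sum_hV_h\sum_{k\le i}\alpha^h_{ik}z_k,\qquad z_i\leftarrow z_i+\sum_u w_u\,\phi(a_u^\top z_i+\beta_u),$$
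and outputs $f_i=Rz_i$. We write $K$ and $U$ for the total numbers of heads and neurons over all layers. Weights are unrestricted. Our lower bounds allow any continuous $\phi$, and our construction uses ReLU. Networks without residual connections are included, since each layer can write to fresh coordinates.

**Dot-product attention.** The row $\alpha^h_i$ is the softmax over $k\le i$ of $z_i^\top B_hz_k+\pi^h_{ik}$, where the biases $\pi^h_{ik}$ do not depend on the input.

**Rotary attention** (Su et al., 2021). The softmax scores are $\operatorname{Re}\sum_\nu \mathsf q_\nu(z_i)\overline{\mathsf k_\nu(z_k)}\,\omega_\nu^{i-k}$. Here $\mathsf q_\nu,\mathsf k_\nu$ are real-linear maps to $\mathbb C$, and the $\omega_\nu$ are any fixed $L^2$ distinct complex numbers of modulus one.

**Normalized attention.** The weights are arbitrary real functions of the whole input, subject only to $\sum_{k\le i}\alpha^h_{ik}=1$. This includes both preceding mechanisms.

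### 3.5 Main Result

**Theorem 1 (Exact Cost of a Non-Empty Sink).** *Every dot-product model with $K$ heads and $U$ neurons satisfies*
$$\mathcal L(f)\ \ge\ \frac\sigma2\sqrt{\big(m-K(J-1)-U\big)_+}\,.$$
*For $K\ge3$, the right side is the infimum of the loss, and one attention layer together with one ReLU layer approaches it.*

In particular, for $J=2$, $U=0$ and any $\sigma>0$, the least number of heads that solves the task is $m$. Without positional vectors or biases it is $m$ or $m+1$ (Appendix A, Step 5). A model with $K+U<m$ that is accurate on the original task must therefore rely on BOS being empty, whatever its attention maps look like.

*Proof sketch (full proof in Appendix A).* On the first $J$ positions, a head sees a common shift $v$ through $J-1$ linear measurements, and a neuron sees it through one. On the common kernel of these measurements, every output moves by the same vector $Tv$. The task asks for both $Tv=0$ and $Tv=v$.

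For the upper bound, each head encodes $J-1$ coordinates of the trigger in small perturbations of its attention weights, and each neuron gates one more. On the remaining coordinates, we split the error evenly between trigger and non-trigger positions. ∎

The obstruction also holds on typical inputs, and does not depend on scoring the first position.

**Theorem 2 (Mean-Squared Error).** *Fix the trigger position $j$. Let the contents be independent, with $c_1\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$, and $c_k\sim\mathcal N(0,I)$ for $k\ge2$. For every dot-product model and every $i<j$,*
$$\mathbb E\|f_i\|^2+\mathbb E\|f_j-y_j\|^2\ \ge\ \frac{\big(m-K(j-1)-U\big)_+}{2\,(j-1+\sigma^{-2})}.$$

For comparison, always outputting zero has squared error $m/(j-1)$ on the content coordinates.

*Proof sketch (full proof in Appendix B).* Given the differences between tokens, their common shift is Gaussian. It remains Gaussian in the directions that the network has not measured. ∎

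A causal attention matrix on $J$ positions has $\binom J2$ free entries, yet a dot-product head is worth only $J-1$ coordinates. Other mechanisms can do better. Define
$$C(K,J)=\sum_{r=0}^{K-1}\sum_{k=1}^{J-1}\min(2^r,k),\qquad \kappa=\min\{K:C(K,J)\ge m\}.$$

**Theorem 3 (All Normalized Mechanisms).** *Let $\sigma>0$, $U=0$ and $K\ge1$.*

1. *If $m>C(K,J)$, every normalized model with $K$ heads has loss at least $\gamma\sigma$, where $\gamma>0$ depends only on $m,K,J$.*
2. *If $p=K\binom J2$ satisfies $p\le m$ and $p\ln(4eKm/p)<m/8$, every such model has loss at least $\sigma\sqrt m/4$.*
3. *If $m\le C(K,J)$, rotary models with $K+2$ heads solve the task.*

*Hence, for both rotary and general normalized attention, the least sufficient number of heads lies between $\kappa$ and $\kappa+2$.*

The inner sum in $C$ is at most $\binom J2$, with equality once $2^r\ge J-1$. Thus $0\le\kappa-\lceil m/\binom J2\rceil\le\lceil\log_2(J-1)\rceil$. For $J=2$ we have $\kappa=m$, so no normalized mechanism improves on softmax.

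*Proof sketch (full proof in Appendix C).* Position $J$ observes a head followed by $r$ other heads through at most $2^r$ linear combinations of its rows. Counting what these combinations reveal gives $C(K,J)$ degrees of freedom. Conversely, each rotary head can store one coordinate in each observable weight while forwarding the coordinates stored by earlier heads. This turns position $J$ into an empty token. ∎

Finally, consider the *task without BOS*. The first token is now ordinary, $x_1=e_3+c_1$ with $c_1\in[-1,1]^m$, and the target at the trigger is the mean of $x_1,\dots,x_j$.

**Theorem 4 (No BOS).** *On the task without BOS, consider models with $U=0$ and $p_i=0$. For every $J$, normalized models with fewer than $m$ heads do not solve the task. Two-layer dot-product models with $m+4$ heads do.*

*Proof sketch (full proof in Appendix D).* If the tokens before the trigger are identical, they remain identical. Each head then contributes one degree of freedom, the trigger's weight on itself. The construction uses one such weight per coordinate. ∎

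## 4 A Numerical Illustration

The table gives the least sufficient number of heads for $m=4096$ and $U=0$. Its entries follow from Section 3; no models were trained.

| First token | Attention | $J=2$ | $J=16$ | $J=128$ |
|---|---|---|---|---|
| Empty BOS | dot-product | 1 | 1 | 1 |
| BOS with content | ReLU | 1 | 1 | 1 |
| BOS with content | dot-product | 4096 | 274 | 33 |
| BOS with content | rotary, or best normalized | 4096–4098 | 37–39 | 6–8 |
| Ordinary, with $p_i=0$ | dot-product, or best normalized | 4096–4100 | 4096–4100 | 4096–4100 |

## 5 Conclusions and Practical Implications

An empty token gives normalized attention an origin, which lets one head switch off a whole vector. Without it, the switch must be assembled a few coordinates at a time.

A cheap replacement must break the common-shift symmetry on many coordinates at once. Dedicated sink tokens, output gates (Qiu et al., 2025) and unnormalized attention all do so.

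So does a normalization layer applied to a massive activation. Let $b$ be the BOS indicator of a token $x$, and embed it as $z=(\Lambda^2b,\Lambda(1-b),x)$. The vector $(\Lambda^2b\,e_1+\Lambda x)/\|z\|$ is linear in $z/\|z\|$. As $\Lambda\to\infty$, it tends to $e_1$ on BOS and to $x$ on every other token. One head then suffices again. This is an idealization of the mechanism reported by Sun et al. (2026), and Theorem 1 shows that at $J=2$ it saves $m-1$ heads.

## 6 Limitations

As the last example shows, our lower bounds do not hold with normalization layers. They also become zero when $U\ge m$. For a full Transformer, they describe the cost of one way to build a no-op.

The constructions use wide residual streams and weights that diverge as the optimum is approached. We make no claim that training finds them. The additive gaps of two heads in Theorem 3 and four in Theorem 4 remain open.

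## Appendix A. Proof of Theorem 1

The lemmas cited below are proved in Appendix E. In all constructions, limits are taken one after another in the stated order. Each is uniform over the compact set of inputs, so finite parameters come arbitrarily close to the limiting loss. We write $\delta_k$ for the point mass at position $k$.

**Step 1: The lower bound.** Put $\eta=\mathcal L(f)$ and $M=K(J-1)+U$, and assume $M<m$ and $\sigma>0$. Let $x$ have zero contents and its trigger at $J$.

Apply Lemma 1, and let $\ell_1,\dots,\ell_M$ be the linear forms used when all earlier answers are zero. Their common kernel $N\subseteq\mathbb R^m$ has dimension at least $m-M$. For $v\in N$, induction shows that all answers are zero. Hence
$$f_i(x+v)=f_i(x)+Tv\qquad(i\le J).$$

By Lemma 2, choose $v\in N\cap[-\sigma,\sigma]^m$ with $\|v\|\ge\sigma\sqrt{m-M}$. Both $x+v$ and $x-v$ are valid inputs. Their errors differ by $2Tv$ at any position $i<J$, and by $2(Tv-v)$ at position $J$. Thus $\|Tv\|\le\eta$ and $\|Tv-v\|\le\eta$, which gives $\eta\ge\|v\|/2$.

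**Step 2: The attention patterns.** Now let $K\ge3$. Partition the content coordinates into sets $\mathcal A,\mathcal M,\mathcal B$ with
$$|\mathcal A|\le K(J-1),\qquad|\mathcal M|\le U,\qquad|\mathcal B|=(m-K(J-1)-U)_+.$$
Assign each $a\in\mathcal A$ its own pair $(h,k)\in[K]\times[J-1]$.

The embedding stores $x_i$ and a one-hot code of $i$. Each head averages both into fresh coordinates. The readout therefore has linear access to $x_i$, to each row $\alpha_i^h\in\mathbb R^L$, and to $o_i^h=\sum_k\alpha^h_{ik}x_k$.

Let $u$ be uniform on $[J]$, let $\mu_i$ be uniform on $\{2,\dots,i\}$, and let $0<\rho<1$. Set $b_i^h=\delta_1$ for $i<J$. For $i\ge J$, set
$$b_i^1=(1-\rho)u+\rho\mu_i,\qquad b_i^2=(1-\rho)u+\rho\delta_i,\qquad b_i^h=\frac{(1-\rho)u+\frac\rho2\delta_1}{1-\rho/2}\quad(h\ge3).$$

For $k<J$, put $\psi_k^h(c)=Jc_a$ if $(h,k)$ is assigned to $a$, and $\psi_k^h=0$ otherwise. Put $\psi_J^h=-\sum_{k<J}\psi_k^h$, and $\psi_k^h=0$ for $k>J$. Head $h$ uses the scores
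$$\log\big(b^h_{ik}+e^{-\Lambda}\big)+\tau\psi_k^h(c_i)+\Lambda(1-t_i)\mathbf 1\{k=1\},$$
which are bilinear in the embeddings.

We take $\Lambda\to\infty$, then $\tau\to0$, then $\rho\to0$. After the first limit, every non-trigger row is $\delta_1$, and the trigger row is proportional to $b^h_{jk}\exp(\tau\psi_k^h(c_j))$.

**Step 3: Gating individual coordinates.** Suppose $a\in\mathcal A$ is assigned to $(h,k)$. Define $\lambda\in\mathbb R^L$ by $\lambda_l=\mathbf 1\{l=k\}$ for $l\le J$. For $l>J$, put $\lambda_l=1/(J-1)$ if $h=1$ and $k\ge2$, and $\lambda_l=0$ otherwise.

The number $\beta=\langle b_j^h,\lambda\rangle$ does not depend on $j\ge J$. Indeed, for $h=1$ we have $\langle\mu_j,\lambda\rangle=\mathbf 1\{k\ge2\}/(J-1)$. For $h=2$ we have $\lambda_j=0$. For $h\ge3$ the vector $b_j^h$ is constant. The readout can therefore form
$$G_{ia}=\frac{\langle\alpha_i^h,\lambda\rangle-t_i\beta-(1-t_i)\lambda_1}{\tau}.$$

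At non-triggers this tends to zero. At the trigger, the first two limits give the covariance of $\lambda$ and $\psi^h(c_j)$ under $b_j^h$. The last limit replaces $b_j^h$ by $u$. Since $\psi^h$ has mean zero under $u$, this covariance is $\psi_k^h(c_j)/J=c_{ja}$. So $G_{ia}\to t_ic_{ia}$.

For $a\in\mathcal M$, one neuron gives the same quantity exactly:
$$G_{ia}=\operatorname{ReLU}(c_{ia}+2t_i-1)-t_i=t_ic_{ia}.$$

**Step 4: The output.** The first two limits give, at every position,
$$D_i:=\frac{o_i^1-o_i^2}{\rho}\to y_i-t_ix_i,\qquad D_i':=\frac{o_i^1-(1-\rho/2)o_i^3}{\rho}\to y_i+\Big(\frac12-t_i\Big)x_1.$$
Output $D_i+t_ie_2$ on the indicator coordinates, $D_{ia}+G_{ia}$ for $a\in\mathcal A\cup\mathcal M$, and $D'_{ia}$ for $a\in\mathcal B$. The limiting error is $\pm c_{1a}/2$ for $a\in\mathcal B$ and zero elsewhere. Its norm is at most $\frac\sigma2\sqrt{|\mathcal B|}$. This proves the theorem. ∎

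**Step 5: Removing positional information when $J=2$.** Use $m+1$ heads, with all non-trigger rows tending to $\delta_1$. At the trigger, head $0$ averages positions $2,\dots,j$. Head $a\in[m]$ gives score $0$ to BOS, score $-\Lambda$ to ordinary tokens, and score $\log\frac{q_a}{1-q_a}+\tau c_{ja}$ to the trigger. Take $q_1=2/3$ and $q_a=1/3$ for $a\ge2$. These scores need only the tokens themselves.

As $\Lambda\to\infty$ and then $\tau\to0$,
$$o_i^0-2o_i^1+o_i^2\to y_i-t_ix_i,\qquad \frac{\langle o_i^a,e_2\rangle-q_at_i}{\tau q_a(1-q_a)}\to t_ic_{ia}.$$
Together with $t_ie_2$, these give $y_i$.

## Appendix B. Proof of Theorem 2

Put $s^2=(j-1+\sigma^{-2})^{-1}$ and $v=s^2\big(\sigma^{-2}c_1+\sum_{k=2}^jc_k\big)$. Then $v\sim\mathcal N(0,s^2I)$ and $\operatorname{Cov}(v,c_k)=s^2I$ for every $k\le j$. Thus $v$ is independent of the prefix $x^\circ=(x_k-v)_{k\le j}$. Condition on $x^\circ$ and apply Lemma 1 with $M=K(j-1)+U$.

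Let $P$ be the orthogonal projection onto the common kernel in $\mathbb R^m$ of the $M$ forms used. Given the answers, $v$ is Gaussian with covariance $s^2P$. This follows by induction: given the earlier answers, the next form is fixed, and conditioning an isotropic Gaussian on a linear form leaves it isotropic along that form's kernel.

Given the answers, the errors at $i$ and $j$ are $Tv$ and $(T-I)v$, up to additive constants. The sum of their conditional second moments is therefore at least
$$s^2\big(\|TP\|_F^2+\|(T-I)P\|_F^2\big)\ge\tfrac{s^2}2\|P\|_F^2\ge\tfrac{s^2}2(m-M)_+.$$
Taking expectations completes the proof. ∎

## Appendix C. Proof of Theorem 3

**Step 1: Expansion over paths.** Number the heads $1,\dots,K$ in order of their layers. Let $A_h$ be the attention matrix of head $h$ on the first $J$ positions. For $S=\{s_1<\dots<s_q\}$, write $A_S=A_{s_q}\cdots A_{s_1}$ and $V_S=V_{s_q}\cdots V_{s_1}$. Empty products are identities, and we set $V_S=0$ if two heads of $S$ share a layer. Expanding the residual updates gives
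$$f_i=\sum_{S\subseteq[K]}RV_S\sum_{k\le i}(A_S)_{ik}(Ex_k+p_k)\qquad(i\le J).\tag{1}$$

Let $x$ have zero contents and its trigger at $J$. Put $T=R\sum_SV_SE$ and $\eta=\mathcal L(f)$. Every $A_S$ is lower triangular with row sums one. So $f_1(x\pm v)=f_1(x)\pm Tv$, which gives $\|Tv\|\le\eta$ for $v\in[-\sigma,\sigma]^m$.

By (1), the content part of $f_J(x+v)-Tv$ equals $\Psi(A(v))$. Here $A(v)$ lists the attention matrices on input $x+v$, and $\Psi$ is a fixed linear function of the numbers $(A_S)_{Jk}$. The content part of the target is $v$. Hence
$$\|v-\Psi(A(v))\|\le2\eta\qquad\text{for all }v\in[-\sigma,\sigma]^m.\tag{2}$$
We regard $\Psi$ as a polynomial map of degree at most $K$ in the $p=K\binom J2$ free entries $(A_h)_{ik}$, $2\le k\le i\le J$.

**Step 2: Proof of part 1.** We use a standard fact about Hilbert functions (Cox et al., 2015, Chapter 9). If finitely many polynomials generate a field of transcendence degree $d$ over $\mathbb R$, then the products of at most $\Delta$ of them span a space of dimension $O(\Delta^d)$.

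For the polynomials $(A_S)_{Jk}$, Lemma 3 gives $d\le C(K,J)<m$. So for some $\Delta=\Delta(m,K,J)$, this space has dimension less than $\binom{\Delta+m}{m}$. The map $Q\mapsto Q\circ\Psi$ sends polynomials of degree at most $\Delta$ in $m$ variables into that space. It therefore has a nonzero kernel element $Q$.

Scale $Q$ so that the maximum of $|Q|$ on $[-\sigma,\sigma]^m$ is $1$, attained at $v$. By rescaling and equivalence of norms, $\|\nabla Q\|\le\Gamma/\sigma$ on $[-2\sigma,2\sigma]^m$, where $\Gamma$ depends only on $\Delta$ and $m$. If $2\eta\le\sigma$, then (2) gives a zero of $Q$ in the larger cube within $2\eta$ of $v$, so $1\le2\eta\Gamma/\sigma$. In either case, $\eta\ge\frac\sigma2\min(1,1/\Gamma)$.

**Step 3: Proof of part 2.** Warren (1968) proved that $m\ge p$ real polynomials of degree at most $K$ in $p$ variables realize at most $(4eKm/p)^p$ sign vectors in $\{\pm1\}^m$.

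Suppose $\eta<\sigma\sqrt m/4$. By (2), each vertex $v\in\{\pm\sigma\}^m$ is at distance less than $\sigma\sqrt m/2$ from $\Psi(A(v))$. Add a small constant vector to $\Psi$ so that this remains true and none of these finitely many values has a zero coordinate. The signs of $v$ and $\Psi(A(v))$ then differ in fewer than $m/4$ places.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ vertices. So $\Psi$ realizes at least $e^{m/8}$ sign vectors, contradicting Warren's bound.

**Step 4: Storing coordinates in attention weights.** We now prove part 3. Call $(r,i,k)$ a *slot* if
$$0\le r<K,\qquad2\le k\le i\le J,\qquad J-i<2^r.$$
For fixed $r$ and $k$ there are $\min(2^r,J-k+1)$ slots, so there are $C(K,J)$ in total. Assign each content coordinate $a$ its own slot $(r_a,i_a,k_a)$.

Embed tokens with one-hot positions. Use $K$ single-head layers, now labelled $r=K-1,\dots,0$ in order of execution. Each writes only to fresh coordinates. For every $i\le L$, let
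$$b_i^r=(1-\rho)\,\delta_{\max(i-2^r,1)}+\rho\operatorname{Unif}[i].$$
For $2\le k\le i$, put $w^r_{ik}=c_{ia}$ if $(r,i,k)$ is assigned to $a$, and $w^r_{ik}=0$ otherwise. Put $w^r_{i1}=-\sum_{k\ge2}w^r_{ik}$. Entries with $k>i$ are zero.

By Lemma 4, head $r$ can use the scores $\log b^r_{ik}+\tau w^r_{ik}/b^r_{ik}$. Since each row of $w^r$ sums to zero, for fixed $\rho$ we have
$$\alpha^r_{ik}=b^r_{ik}+\tau w^r_{ik}+O(\tau^2).$$

Let each head average the one-hot positions. After layer $r_a$, the following feature is then a linear function of the state at position $i$:
$$g_a(i)=c_{ia}-\big(\alpha^{r_a}_{ik_a}-b^{r_a}_{ik_a}\big)/\tau.$$
Since $k_a\ge2$, we have $g_a(1)=c_{1a}$ exactly. As $\tau\to0$, the feature tends to $c_{ia}-w^{r_a}_{ik_a}$. This limit is bounded by $2$ in absolute value and vanishes at $i=i_a$.

**Step 5: Assembling an empty token.** Write $J-i_a=\sum_{s\in S_a}2^s$ in binary. Every $s\in S_a$ is less than $r_a$, so head $s$ runs after head $r_a$. Each such head also averages the current version of $g_a$ into a fresh coordinate, which becomes the new version.

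These averages preserve $g_a(1)$. As $\tau\to0$ and then $\rho\to0$, head $s$ moves the zero of $g_a$ forward by $2^s$ positions. The final vector $g=(g_a)_a$ therefore satisfies
$$g(1)=c_1,\qquad g(J)\to0.$$

Add a last layer with two heads, again using Lemma 4. The first is the head of Section 3.3. As $\Lambda\to\infty$, it returns $y_j$ at the trigger and $c_1$ elsewhere. The second has values $-g(k)$ and scores $\Lambda\big(t_i\mathbf 1\{k=J\}+(1-t_i)\mathbf 1\{k=1\}\big)$. It returns $-g(J)$ at the trigger and $-c_1$ elsewhere. Their sum tends to the target as $\Lambda\to\infty$, then $\tau\to0$, then $\rho\to0$. ∎

## Appendix D. Proof of Theorem 4

**Lower bound.** Let $x$ have zero contents and its trigger at $J$. Since $x_1=\dots=x_{J-1}$ and $p_k=0$, the inner sum in (1) at position $J$ on input $x+v$ equals
$$E(x_1+v)+\Big(\prod_{h\in S}(A_h)_{JJ}\Big)E(x_J-x_1).$$
So (2) holds with $\sigma=1$ and with $\Psi$ linear in these products. They generate a field of transcendence degree at most $K$. For $K<m$, Step 2 of Appendix C gives a positive lower bound on the loss that does not depend on the model.

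**Upper bound.** The first layer has heads $a=0,\dots,m$, with values $t_k$ and scores
$$t_k\big(t_i\log\rho+\tau c_{ia}-\Lambda(1-t_i)\big),\qquad c_{i0}:=0.$$
As $\Lambda\to\infty$, the output $o_i^a$ tends to $t_i\,\rho e^{\tau c_{ia}}/(j-1+\rho e^{\tau c_{ia}})$. Taking $\tau\to0$ and then $\rho\to0$ gives
$$g_a(i):=\frac{o_i^a-o_i^0}{\rho\tau}\to\frac{t_ic_{ia}}{j-1}.$$
Two further heads in this layer have values $x_k$, and scores $0$ and $\Lambda t_it_k$ respectively. Their difference tends to $y_i-t_ix_i$.

The second layer has one head, with values $g(k)$ and scores $t_k\big(-t_i\log\theta-\Lambda(1-t_i)\big)$. In the preceding limits, its output $o_i$ equals $g(i)/(1+\theta(j-1))$. Finally taking $\theta\to0$ gives $(g(i)-o_i)/\theta\to t_ic_i$. Adding the difference above and $t_ie_2$ yields $y_i$. We have used $m+4$ heads. ∎

## Appendix E. Lemmas

**Lemma 1 (Common shifts).** *Every dot-product model has a matrix $T$ with the following property. Fix any prefix $x$ of length $j$, and put $M=K(j-1)+U$. There are continuous functions $F_i$ such that, for all $v\in\mathbb R^m$ and $i\le j$,*
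$$f_i(x+v)=Tv+F_i(\xi_1,\dots,\xi_M).$$
*Each answer $\xi_q$ is $\ell_q(v)$, where the linear form $\ell_q$ depends only on $x$ and the earlier answers, and does so continuously.*

*Proof.* We show by induction over layers that $z_i=Wv+\zeta_i$. Here $W$ depends only on the model and the layer, and $\zeta_i$ depends only on $x$ and the answers so far. Initially, $W=E$ and $\zeta_i=Ex_i+p_i$.

For a head with matrix $B$,
$$z_i^\top Bz_k=\big[z_i^\top BWv+(Wv)^\top B\zeta_1\big]+\zeta_i^\top B\zeta_k+(Wv)^\top B(\zeta_k-\zeta_1).$$
The bracket does not depend on $k$, so softmax ignores it. Record the $j-1$ answers $(Wv)^\top B(\zeta_k-\zeta_1)$, for $k=2,\dots,j$. They do not depend on $i$, and together with the earlier answers they determine every row of the head. Since rows sum to one, the layer acts by
$$W\leftarrow\Big(I+\sum_hV_h\Big)W,\qquad\zeta_i\leftarrow\zeta_i+\sum_hV_h\sum_{k\le i}\alpha^h_{ik}\zeta_k.$$

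For a neuron, record the single answer $a_u^\top Wv$. This determines its activation at every position. An MLP layer therefore changes the $\zeta_i$ and leaves $W$ unchanged. At the end, take $T=RW$ and $F_i=R\zeta_i$. ∎

**Lemma 2 (Subspaces meet the cube).** *For $\sigma>0$, every $d$-dimensional subspace $N\subseteq\mathbb R^m$ contains some $v\in[-\sigma,\sigma]^m$ with $\|v\|\ge\sigma\sqrt d$.*

*Proof.* Take an extreme point $v$ of $N\cap[-\sigma,\sigma]^m$. If fewer than $d$ coordinates of $v$ equal $\pm\sigma$, some nonzero $w\in N$ vanishes on all of them. Then $v\pm\varepsilon w$ lies in the set for small $\varepsilon$, a contradiction. ∎

**Lemma 3 (Dimension of the paths).** *Let $A_1,\dots,A_K$ be lower triangular $J\times J$ matrices with row sums one, whose free entries are indeterminates. The entries $(A_S)_{Jk}$, for $S\subseteq[K]$ and $k\in[J]$, generate a field of transcendence degree at most $C(K,J)$ over $\mathbb R$.*

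*Proof.* Let $Y_r$ be the $2^r\times J$ matrix whose rows are the last rows of $A_S$, as $S$ ranges over subsets of the last $r$ heads. Let $\mathbb F_r$ be the field generated by its entries, so $\mathbb F_0=\mathbb R$. The matrix $Y_{r+1}$ consists of $Y_r$ stacked on $Y_rA_{K-r}$.

By triangularity, column $k$ of $Y_rA_{K-r}$ is a linear combination of the last $J-k+1$ columns of $Y_r$. Their span is defined over $\mathbb F_r$ and has some dimension $d\le\min(2^r,J-k+1)$. Hence all entries of column $k$ are $\mathbb F_r$-linear combinations of $d$ of its entries. Adjoining this column raises the transcendence degree by at most $d$.

Column $1$ is determined by the others, since rows sum to one. Summing over $k=2,\dots,J$ and $r=0,\dots,K-1$ gives $C(K,J)$. ∎

**Lemma 4 (Rotary scores).** *Suppose the state at each position contains its token and its one-hot position. Then a rotary head can realize any scores $s_{ik}$ that, for each pair $(i,k)$, are affine functions of $x_i$.*

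*Proof.* The constant $1$ is linear in $x_i$, so write $s_{ik}=w_{ik}^\top x_i$, with $w_{ik}=0$ for $i<k$. Split the $L^2$ frequencies into groups $\Theta_1,\dots,\Theta_L$ of size $L$. For $\nu\in\Theta_l$, put $\mathsf k_\nu(z_k)=\omega_\nu^{-l}\mathbf 1\{k=l\}$ and $\mathsf q_\nu(z_i)=\gamma_\nu^\top x_i$, with $\gamma_\nu\in\mathbb C^n$. The score is
$$\operatorname{Re}\sum_{\nu\in\Theta_k}\omega_\nu^i\,\gamma_\nu^\top x_i.$$
For each $k$, the Vandermonde system $\sum_{\nu\in\Theta_k}\omega_\nu^i\gamma_\nu=w_{ik}$, $i\in[L]$, has a solution. ∎

## Appendix F. Related Work

**Necessity of sinks.** The task and the contrast with ReLU attention are due to Ran-Milo (2026). Súkeník et al. (2026) generalize his single-head theorem to a broad family of switching tasks, assuming that the value of BOS is zero. Fesser et al. (2026) characterize the exact no-op of a single head through a null sink value. These results concern individual heads or single-head stacks without residual connections. Theorems 1–4 constrain only the final output of the network, so they allow cancellation across heads and layers.

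**Lower bounds on heads.** Sanford et al. (2023) and Rajaraman et al. (2026) prove lower bounds for one attention layer. Chen et al. (2024) treat multi-layer decoders with general MLPs, with bounds that depend on depth, width and precision. Our bounds count neurons and exclude normalization layers, but are independent of depth, width and precision. We know of no earlier exact error formula in terms of total head count that holds at every depth.

**Heads and neurons.** Huben and Morris (2023) simulate each MLP neuron by one head, using an added constant token. Our two-token gadget in Appendix A, Step 5 is similar in spirit. Theorem 1 gives an exact exchange rate on our task when no constant token is available: one head is worth $J-1$ neurons.

**Techniques.** The path expansion appears in Dong et al. (2021) and Elhage et al. (2021). Dong et al. also separate the tokens' common component and discard row-constant scores, in their proof of rank collapse. Answering adaptive linear measurements with zeros is a classical argument (Bakhvalov, 1971). Lemma 2 is the standard estimate behind the widths of the cube (Pinkus, 1985), and the sign-counting method is Warren's (1968). Linearizing softmax with small scores is common in Transformer constructions (see von Oswald et al., 2023).
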